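# Sharing Without Tying: Unconstrained Deep Networks Attain the Orbit Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that shares its logits according to a finite group has learning coefficient $r/2$, where $r$ is an orbit count. We show that a dense network reaches essentially the same value with no tied weights and no knowledge of the group. For every finite group action and almost every equivariant target, a sufficiently wide ReLU network with at least four hidden layers has learning coefficient $r/2+O(\log^2 r)$, however large the domain. With $r+2$ hidden layers the coefficient is exactly $r/2$, and the Bayesian posterior concentrates on weights whose unrestricted tangent image is the shared chart. The overhead at bounded depth is nearly optimal: we prove a lower bound of order $\log^2 r/\log\log r$ at every fixed depth, uniformly in the widths. For one-hot binary classifiers we also compute the coefficient exactly at depths one and two. Smooth activations attain overhead $O(\log^2 r)$ through logarithmically many narrow layers. These savings reflect repeated values rather than algorithms. In one fixed architecture, softened modular addition and an arbitrary table of answers have the same learning coefficient.

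## 1 Introduction

Give every input its own embedding vector, pass that vector through a few dense layers, and leave every weight free. The result is a lookup table with some post-processing. Now let the target have a symmetry that the network has not been told about. Does Bayesian inference charge this model for a lookup table or for a shared rule?

Lžičař [2026] computed both prices. An *implementation chart* is a family of permitted logit perturbations around a given predictor. The lookup chart has one direction per input and logit contrast. The chart shared under a group $G$ has only

$$r=\#\big((\mathcal X\times\mathcal Y)/G\big)-\#(\mathcal X/G) \tag{1}$$

directions. In that work the chart is supplied from outside, and the unrestricted networks examined there have full lookup rank. Two questions remain. Can an unconstrained model select the shared chart by itself? And does the resulting low complexity indicate an algorithm? We answer yes to the first and no to the second.

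**A running example.** Let the logit of label $y$ on input $(a,b)\in\mathbb Z_p^2$ be a generic function of $y-a-b$. The lookup and shared dimensions are $p^2(p-1)$ and $p-1$. Feed the triple $(a,b,y)$, in any encoding, to a wide ReLU network with four hidden layers. We prove that twice its learning coefficient lies between $p-1$ and $p-1+\lceil\log_2p\rceil^2$. Asymptotically, the network gains the whole factor $p^2$.

**Main contributions.**

- **The orbit count for unconstrained networks.** One dense architecture attains $r/2$ up to $O(\log^2r)$ for all groups at once. Greater depth removes the overhead (Theorem 3.1).
- **A depth hierarchy.** For one-hot binary classifiers with large orbits, twice the coefficient falls from nearly the lookup dimension to $2r-2$, then to $r+(\log r)^{2-o(1)}$, and finally to $r$ (Theorem 4.1). The main technical step bounds the probability that a random network of any width has many plateaus (Theorem 4.2).
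- **Selection of the chart.** The posterior recovers the shared chart as the tangent image of the full parameterization (Theorem 5.1).
- **Smooth networks and a limit on interpretation.** Higher-order protection gives a similar bound for tanh and other analytic activations (Theorem 6.1). The learning coefficient can be identical for modular addition and a random table (Corollary 7.1).

**Why is sharing cheap?** A ReLU sends all negative inputs to zero, so it can make different inputs agree exactly on an open set of weights. In a dense layer, the other active neurons disturb this agreement. Naming $r$ orbits takes about $\log_2r$ neurons, and silencing the connections between two such groups of neurons takes about $\log_2^2r$ constraints. Our lower bound shows that at fixed depth no use of cancellation, small weights or extra width does much better.

## 2 Networks and their learning coefficients

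We use the logit geometry of Lžičař [2026]. The input set $\mathcal X$ is finite, every input has positive probability, and there are $k\ge2$ labels. Logits modulo per-input constants form the space $\mathcal L=\bigoplus_{x}\mathbb R^k/\mathrm{span}\{\mathbf 1\}$. On bounded sets, the population KL loss relative to a target $z^*\in\mathcal L$ is comparable to $\|z-z^*\|^2$.

A finite group $G$ acts on $\mathcal X\times\mathcal Y$, compatibly with an action on $\mathcal X$. Its fixed subspace $\mathcal L^G$ has the dimension $r$ in Eq. (1), and we assume $r\ge1$. "Almost every target" refers to Lebesgue measure on $\mathcal L^G$.

A network has $L$ fully connected hidden layers with biases, followed by an affine output layer. All parameters $\theta$ are free. It is evaluated on a finite set $\mathcal S$ of *queries*, encoded as distinct vectors, and so defines logits $z(\theta)\in\mathcal L$. We allow two readouts.

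- A **scorer** has $\mathcal S=\mathcal X\times\mathcal Y$ and one output. The group may permute labels.
- A **classifier** has $\mathcal S=\mathcal X$ and outputs $k-1$ logit contrasts. Here we assume that $G$ does not permute labels.

The encoding is *one-hot* if the queries are the standard basis vectors. The activation is ReLU except in Section 6.

**Definition 2.1 (Learning coefficient).** Put

$$V_R(\varepsilon)=\operatorname{vol}\{\theta:\|\theta\|\le R,\ \|z(\theta)-z^*\|\le\varepsilon\},\qquad 2\lambda(z^*)=\inf_R\lim_{\varepsilon\to0}\frac{\log V_R(\varepsilon)}{\log\varepsilon}.$$

The limit exists in $[0,\infty]$ because the sets form a subanalytic family [Comte et al., 2000]. By compactness, $\lambda$ is the infimum of the local learning coefficients [Lau et al., 2025] over all exact implementations of $z^*$. Such volume exponents give the coefficient of $\log n$ in the Bayesian free energy [Watanabe, 2009].

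Constants in $\lesssim$ and $\gtrsim$ may depend on all fixed data, including the widths and $R$, but not on $\varepsilon$.

## 3 The orbit count without weight tying

Throughout, let $t=\lceil\log_2(r+1)\rceil$.

**Theorem 3.1 (Unconstrained networks attain the orbit count).** Consider a ReLU network with one-hot encoding and all widths at least $r+1$.

1. For almost every $z^*\in\mathcal L^G$, we have $2\lambda(z^*)\ge r$.
2. If $L\ge3$, then $2\lambda(z^*)\le r+t(t-1)$ for every $z^*\in\mathcal L^G$.
3. If $L\ge r+1$, then $2\lambda(z^*)\le r$ for every $z^*\in\mathcal L^G$.

The same conclusions hold for any encoding if one more hidden layer, of width at least $|\mathcal S|$, is placed first.

**How to read the theorem.** The group enters the hypotheses only through lower bounds on size. A single large network therefore satisfies the theorem for every group action on the domain. The bounds contain neither the number of inputs nor the number of parameters.

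*Proof sketch.* Assign binary codes to the orbits. The first layer detects each bit, although a perturbation of its weights makes the detected values vary within an orbit. A second-layer neuron fires only when its detector is exactly zero. If its weights from the other detectors vanish, it then outputs its own bias. These $t(t-1)$ constraints make the representation constant on orbits, and fitting the target takes $r$ more. With greater depth, one orbit per layer can be collapsed by switching the entire layer off, which needs no constraint. Part 1 follows by averaging over targets. Appendix A gives the details. ∎

## 4 How much depth does sharing need?

We test sharpness on the binary classifier with one-hot encoding. In this case $\mathcal L=\mathbb R^{\mathcal X}$, and $r$ is the number of orbits on $\mathcal X$.

**Theorem 4.1 (Depth hierarchy).** Suppose that there are $r\ge2$ orbits, with smallest size $N_{\min}\ge2$ and largest size $N_{\max}$, and that all widths are at least $r$. For almost every $z^*\in\mathcal L^G$:

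| Hidden layers | Twice the learning coefficient |
|---|---|
| $L=1$ | $2\lambda=\#\mathcal X-N_{\max}+1$ |
| $L=2$ | $2\lambda=2r-2$ |
| $3\le L<r$ | $r+1\le2\lambda\le r+\lceil\log_2r\rceil^2$ |
| $L\ge r$ | $2\lambda=r$ |

Moreover, there are constants $c_L>0$ and $r_L$, depending only on $L$, with the following property. If $r\ge r_L$ and $N_{\min}\ge\log^2r$, then for all widths and almost every target,

$$2\lambda\ \ge\ r+c_L\frac{\log^2r}{\log\log r}. \tag{2}$$

For this architecture, three hidden layers are thus necessary and sufficient for $2\lambda=(1+o(1))r$. Exact equality holds precisely when there is one layer per orbit.

Inequality (2) must cover every implementation, including highly singular ones. We derive it from a statement about random networks. A *tail of depth $L$* is the part of the network after the embedding:

$$g(u)=w\cdot h_L(u),\qquad h_1(u)=u_+,\qquad h_\ell=(W_\ell h_{\ell-1}+b_\ell)_+ .$$

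An *$(\varepsilon,\eta)$-staircase* for $g$ is a set of points $u_i$, called steps, such that:

- the activation pattern is constant on each ball $B(u_i,\eta)$;
- $\|\nabla g(u_i)\|\le\varepsilon$;
- $|g(u_i)-g(u_{i'})|\ge\eta$ for $i\ne i'$.

**Theorem 4.2 (Long staircases are rare at every width).** For each $L$ there are $\kappa_L\in(0,1)$ and $C_L>0$ such that the following holds for all widths, all $R$ and all integers $\Delta\ge2$. Give a tail of depth $L$ independent standard Gaussian parameters. Consider the event that its parameter vector has norm at most $R$ and that it has an $(\varepsilon,\varepsilon^{\kappa_L})$-staircase in $\{\|u\|\le R\}$ with more than

$$M_L(\Delta)=\exp\big(C_L\sqrt{\Delta\log\Delta}\big)$$

steps. This event has probability $O(\varepsilon^\Delta)$ as $\varepsilon\to0$.

*Proof sketch.* Flatness imposes linear conditions on the last weight matrix. If few of these are independent, the steps fall into few groups, each having either one last-layer pattern or incoming derivatives close to a low-dimensional subspace $F$. In the second case the incoming states are plateaus modulo $F$, so induction places them near few translates of $F$. A hyperplane count on each translate leaves few last-layer patterns. Fixing one removes a layer, and induction applies again. Appendix C contains the proof. ∎

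If a large orbit has nearly equal outputs, then either its embeddings have been tuned individually or the tail has a plateau at that height. Solving $r\approx M_L(\Delta)$ for $\Delta$ gives Eq. (2). Appendix B proves Theorem 4.1.

## 5 Bayesian selection of the shared chart

The learning coefficient counts dimensions. The next result identifies the directions that the posterior retains.

Let $\Omega_G$ be the set of parameters having a neighborhood that $z$ maps submersively into $\mathcal L^G$. At such a point, every small perturbation of the weights preserves the symmetry, and $\operatorname{im}Dz(\theta)=\mathcal L^G$. The network's unrestricted chart is then the shared chart.

**Theorem 5.1 (The posterior finds the chart).** Take a prior with continuous positive density, and i.i.d. data from $z^*$. For almost every $z^*\in\mathcal L^G$:

1. In the setting of Theorem 3.1(3), the posterior probability of $\Omega_G$ tends to one almost surely.
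2. In the setting of Theorem 3.1(2), restrict the prior to a sufficiently large ball. Consider the exact implementations whose tangent image $T$ satisfies
$$\mathcal L^G\subseteq T,\qquad \dim(T/\mathcal L^G)\le t(t-1).$$
The posterior mass of any neighborhood of this set tends to one in probability.

At a nondifferentiable point, $T$ in part 2 may be the tangent image of any adjacent polynomial piece of $z$.

*Proof sketch.* In part 1, the prior gives positive mass to $\mathcal L^G$, and all of its absolutely continuous mass there comes from $\Omega_G$. Martingale convergence then applies. In part 2, the evidence supplied by Theorem 3.1 exceeds that of any region of larger rank. Sard's theorem gives the inclusion. See Appendix D. ∎

## 6 Smooth activations: sharing through protected directions

A nonconstant analytic activation has no flat interval. It can still square a small error at every layer, so that early weights affect predictions only at high order.

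**Theorem 6.1 (Protected sharing).** Let the activation be real analytic and not a polynomial. Use one-hot encoding, then $\ell+1$ hidden layers of width $H\ge4t$, then one hidden layer of width at least $r+1$, where $\ell\ge1$. For every $z^*\in\mathcal L^G$,

$$2\lambda(z^*)\le r+3H(H+1)+2^{1-\ell}H(|\mathcal S|+1).$$

For almost every target, $2\lambda(z^*)\ge r$.

With $H=4t$ and $\ell$ of order $\log|\mathcal S|$, this gives $2\lambda=r+O(\log^2r)$. The last term in the bound accounts for the entire embedding table, and each added layer halves it. Appendix E gives the proof.

## 7 Modular addition: the rule versus an arbitrary table

Let $\mathcal X=\mathbb Z_p^2$ and $\mathcal Y=\mathbb Z_p$, and fix $\beta\ne0$. Any answer table $\Phi:\mathcal X\to\mathcal Y$ defines softened logits $z^\Phi_{x,y}=\beta\,\mathbf 1[y=\Phi(x)]$. Modular addition is the case $\Phi(a,b)=a+b$.

**Corollary 7.1 (The coefficient does not detect the rule).** Take a ReLU network with any encoding, first width at least $|\mathcal S|$, and other widths at least $p$.

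1. For a scorer with $L\ge3$, every table has $\lambda(z^\Phi)=1/2$.
2. For a classifier with $L\ge4$, every surjective table satisfies
$$p(p-1)\le2\lambda(z^\Phi)\le p(p-1)+\lceil\log_2p\rceil^2.$$
The lower bound is attained when $L\ge p+1$.

*Proof.* For the upper bounds, apply Proposition A.3. For the scorer, use the two blocks $\{y=\Phi(x)\}$ and $\{y\ne\Phi(x)\}$, which give one direction in $\mathcal L$. For the classifier, use the $p$ fibers of $\Phi$, which give $p(p-1)$ directions.

For the lower bounds, note that $z$ is linear in the output-layer parameters, with coefficients continuous in the others. If this linear map has rank at least $a$ at every exact implementation, integrating over the output layer and using compactness gives $V_R(\varepsilon)\lesssim\varepsilon^a$. For the scorer we may take $a=1$, since $z^\Phi\ne0$. For the classifier, the $p$ distinct output vectors are affinely independent. The last hidden features and the constant therefore have rank at least $p$, so we may take $a=p(p-1)$. ∎

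The implementations that give these upper bounds memorize the table in their first two layers. In part 1, no implementation of addition in the same network has a smaller local learning coefficient than this memorizer.

## 8 Related work

**Charts and learning coefficients.** The chart framework and the orbit formula are due to Lžičař [2026]. The closest bound for deep ReLU networks is that of Nagayasu and Watanabe [2023]. In regression with bounded inputs, they bound the free-energy coefficient by half the parameter count of a smaller network realizing the target. With one-hot inputs that count exceeds $|\mathcal S|$, so it gives no saving over lookup. We borrow their device of switching off surplus neurons. Cullen et al. [2026] compute coefficients for generic and lazy solutions of shallow quadratic networks and relate them to grokking. Our bounds concern the infimum over all implementations.

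**Dimension in ReLU networks.** Grigsby et al. [2025] and Bona-Pellissier et al. [2024] show that Jacobian rank varies between activation regions, and the latter connect this to regularization. Inactive layers are also known to create an atom in the prior over outputs [Noci et al., 2021]. We show that every shared chart occurs as a low-dimensional piece of this kind at sufficient depth, and we bound its cost from both sides at smaller depth.

**Equivariance.** Imposed symmetry has provable benefits in linear and kernel models [Elesedy and Zaidi, 2021; Mei et al., 2021]. Dong et al. [2026] obtain equivariance in Bayesian networks through augmentation. Shahverdi et al. [2026] deduce layerwise equivariance from identifiability. Here the learner is not given the group, and no identifiability is assumed.

**Ideas used in the proofs.** The almost-everywhere lower bound follows the principle of Rissanen [1984], and Theorem 5.1(1) uses the consistency argument of Doob [1949]. Signal restoration goes back to von Neumann [1956]. Murfet and Troiani [2025] relate error correction to degeneracy of programs, and Lžičař [2026] records the contribution of a protected coordinate. Corollary 7.1 is in the spirit of the random-label test of Zhang et al. [2017].

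## 9 Limitations

The results are asymptotic on a fixed finite domain. The cost of specifying which queries belong together enters the constant term of the free energy. That term can be large, and it may well separate addition from a random table at practical sample sizes. We make no claim about gradient descent.

At fixed depth, our upper and lower bounds on the overhead differ by a factor of order $\log\log r$, and $c_L$ decays rapidly with $L$. The general theorem handles label permutations through the scorer. Corollary 7.1(2) shows that a classifier need not attain the orbit count for such actions. For smooth activations, the bound is useful only when the network contains narrow layers.

## 10 Conclusion

A dense network can attain the complexity of a shared model without tied weights. Bounded depth costs a roughly squared-logarithmic overhead, and sufficient depth makes the posterior select the shared chart exactly. The same construction works for any pattern of repeated values, so a small learning coefficient alone does not certify that a network has learned an algorithm.

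## A Proof of the orbit-count theorem

**Lemma A.1 (Averaging over targets).** Let $Z\subset\mathcal L^G$ be compact, and put

$$U_R(\varepsilon)=\{\theta:\|\theta\|\le R,\ \operatorname{dist}(z(\theta),Z)\le\varepsilon\}.$$

If $\operatorname{vol}U_R(\varepsilon)\le\varepsilon^{c-o(1)}$ for every $R$, then $2\lambda(z^*)\ge r+c$ for almost every $z^*\in Z$.

*Proof.* An $\varepsilon$-ball meets $\mathcal L^G$ in volume $O(\varepsilon^r)$. By Fubini, $\int_ZV_R(\varepsilon)\,dz^*\le\varepsilon^{r+c-o(1)}$. Fix $\gamma>0$. Markov's inequality and Borel–Cantelli show that, for almost every $z^*$, we have $V_R(2^{-j})\le2^{-j(r+c-\gamma)}$ for all large $j$. Take countably many $R\to\infty$ and $\gamma\to0$. ∎

The case $c=0$ proves Theorem 3.1(1), for any architecture and activation.

**Lemma A.2 (Tubes).** Let $z$ be smooth near $\theta_0$, with $z(\theta_0)=z^*$. Suppose that $\Theta_0\ni\theta_0$ is an affine subspace of codimension $c$, and that near $\theta_0$ the map $z$ sends $\Theta_0$ submersively into a subspace $T$. Then $V_R(\varepsilon)\gtrsim\varepsilon^{\dim T+c}$ for $R>\|\theta_0\|$.

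*Proof.* Near $\theta_0$, the fiber of $z^*$ in $\Theta_0$ is a manifold of codimension $\dim T+c$ in parameter space. On a tube around it whose radius is a small multiple of $\varepsilon$, we have $\|z-z^*\|\le\varepsilon$. ∎

**Proposition A.3 (Collapsing a partition).** Partition $\mathcal S$ into $m$ blocks, and let $T\subseteq\mathcal L$ be the image of the output tables that are constant on blocks. Assume one-hot encoding and widths at least $m$. For every $z^*\in T$, the hypotheses of Lemma A.2 can be met with:

- (a) $c=0$, if $L\ge m$;
- (b) $c=d(d-1)$, where $d=\lceil\log_2m\rceil$, if $L\ge3$;
- (c) $c=m-2$, if $L=2\le m$.

The same holds for any encoding after adding a first layer of width at least $|\mathcal S|$.

*Proof.* In each construction, unused neurons have zero weights and bias $-1$ at $\theta_0$. All preactivations will be nonzero, so activation patterns are constant near $\theta_0$ and $z$ is polynomial there.

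At $\theta_0$, the last hidden layer will send the blocks to $m$ affinely independent points. The output layer alone can then produce any block-constant table. This gives both $z(\theta_0)=z^*$ and surjectivity of the derivative onto $T$. It remains to ensure that outputs stay block-constant on $\Theta_0$ near $\theta_0$. One-hot encoding lets us prescribe first-layer preactivations freely.

(a) In layer $\ell\le m$, use one neuron for each block $j\ne\ell$, with preactivation $1$ on that block and $-1$ elsewhere. This is possible inductively, since all block indicators are affine functions of the preceding layer. Any further layers carry all $m$ indicators in the same way. Near $\theta_0$, layer $\ell$ sends all of block $\ell$ to zero. The output is therefore constant on each block, and $\Theta_0$ can be the whole parameter space.

(b) Give the blocks distinct codes $\omega\in\{0,1\}^d$. First-layer neuron $i$ has preactivation $1-2\omega_i$, so its output is $h_i=1-\omega_i$. Second-layer neuron $i$ has preactivation $1-2h_i$ and output $\omega_i$. For each block, a third-layer neuron has preactivation one minus twice the Hamming distance to that block's code. This is affine in $\omega$ and produces the block indicator. Further layers carry the indicators as in (a).

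Define $\Theta_0$ by setting to zero the weight from first-layer neuron $j$ to second-layer neuron $i$, for all distinct $i,j\le d$. On $\Theta_0$ near $\theta_0$, second-layer neuron $i$ outputs zero when $\omega_i=0$. When $\omega_i=1$, all its weighted inputs vanish and it outputs its bias. Hence the second layer, and everything after it, is block-constant.

(c) Take the first layer from (a), with outputs $h_2,\dots,h_m$. For $j\in\{1,3,\dots,m\}$, give second-layer neuron $j$ the preactivation $1-2\sum_{i\ge2,\,i\ne j}h_i$. Block 1 goes to the all-ones vector, block 2 to zero, and block $j\ge3$ to $e_j$. These points are affinely independent. Define $\Theta_0$ by setting to zero the weight from $h_j$ to neuron $j$, for each $j\ge3$. Blocks 1 and 2 are collapsed as in (a), and the others as in (b).

For a general encoding, choose a linear functional with distinct values $a_1<a_2<\cdots$ on the queries. Choose thresholds $b_1<a_1<b_2<a_2<\cdots$. The features $(a-b_j)_+$ form a triangular basis of $\mathbb R^{\mathcal S}$ and have nonzero preactivations. The next layer's preactivations can thus be prescribed freely, and the constructions apply unchanged. ∎

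*Proof of Theorem 3.1(2) and (3).* It suffices to find a partition with $m\le r+1$ and $T=\mathcal L^G$. For a classifier, use the orbits on $\mathcal X$.

For a scorer, start with the orbits on $\mathcal X\times\mathcal Y$. Choose one above each input orbit, and merge the chosen orbits into a single block. This leaves $r+1$ blocks. Every element of $\mathcal L^G$ has an invariant representative, obtained by averaging. Subtracting one constant per input orbit makes this representative vanish on the merged block. Hence $T=\mathcal L^G$. ∎

## B Proof of the depth hierarchy

Write the output as $z_x=g(u_x)+b_0$, where $u_x$ is the first-layer preactivation and $g$ is the tail. Replacing first-layer columns by the $u_x$ is an invertible linear change of parameters. We use these coordinates and the maximum norm on $\mathcal L$. Proposition A.3 gives all the upper bounds for $L\ge2$.

**One hidden layer.** Switch every neuron off on a largest orbit. On the other inputs, activate two neurons with output weights $1$ and $-1$. This realizes $z^*$ and gives a submersion onto the tables constant on that orbit. Lemma A.2 gives the upper bound.

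For the lower bound, assume that the orbit values of $z^*$ are distinct. Split parameter space according to the orbit $O$ whose value is nearest $b_0$. For $x\notin O$, the condition $|z_x-z_x^*|\le\varepsilon$ forces $|w\cdot(u_x)_+|\gtrsim1$. On each orthant, it therefore confines $u_x$ to a slab of width $O(\varepsilon)$. After these variables are integrated, one input of $O$ confines $b_0$ to an interval of length $2\varepsilon$. Thus $V_R(\varepsilon)\lesssim\varepsilon^{|\mathcal X|-N_{\max}+1}$.

For the remaining lower bounds, identify $\mathcal L^G$ with $\mathbb R^r$. Let $Z$ be a compact set of vectors whose coordinates are linearly independent over $\mathbb Q$. Countably many such sets cover almost all of $\mathbb R^r$, and on each the coordinates are uniformly separated. By Lemma A.1, it suffices to bound $\operatorname{vol}U_R(\varepsilon)$. Choose distinct inputs $x_j,x_j'$ in orbit $j$. On $U_R(\varepsilon)$,

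$$|z_{x_j}-z_{x_j'}|\le2\varepsilon. \tag{3}$$

**Two hidden layers.** Fix the activation patterns of all inputs. By compactness, it suffices to work near a point $\theta_0$ in the closure of this region with $z(\theta_0)\in Z$. Let $B_j$ and $A_j$ be the active sets of $x_j$ in layers one and two. Then

$$z_{x_j}=\gamma_j\cdot u_{x_j}+\sum_{i\in A_j}w_ib_i+b_0,\qquad (\gamma_j)_a=\mathbf 1[a\in B_j]\sum_{i\in A_j}w_iW_{ia}.$$

Integrating condition (3) over $u_{x_j}$ gives a factor $O(\min\{1,\varepsilon/\|\gamma_j\|\})$. This is $O(\varepsilon)$ unless $j$ belongs to $I=\{j:\gamma_j(\theta_0)=0\}$.

At $\theta_0$, the indicator vectors of $A_j\cap\operatorname{supp}w$, for $j\in I$, are affinely independent. Otherwise they would satisfy a rational affine relation, and so would the corresponding coordinates of $z(\theta_0)$. Also, at most one $B_j$ is empty, because the outputs are distinct.

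After deleting at most two indices from $I$, these indicator vectors are linearly independent and each $B_j$ contains some $a_j$. The linear forms $W\mapsto(\gamma_j)_{a_j}$ are then independent, uniformly near $\theta_0$. Integrating over $W$ gives $O(\varepsilon\log(1/\varepsilon))$ for each remaining index. Hence $\operatorname{vol}U_R(\varepsilon)\le\varepsilon^{r-2-o(1)}$, and $2\lambda\ge2r-2$.

**Fewer layers than orbits.** Let $L<r$, and again fix the patterns. If every $x_j$ had a completely inactive layer, two of them would share such a layer and have equal outputs. This is impossible on $U_R(\varepsilon)$ for small $\varepsilon$.

Some $x_j$ therefore has an active path through the network. The polynomial $z_{x_j}-z_{x_j'}$ is nonzero, since it contains the monomial of this path. It is also affine in each variable separately. On a bounded set, the $\varepsilon$-sublevel set of such a polynomial has volume at most $\varepsilon^{1-o(1)}$. To see this, write it as $P_1\theta_1+P_0$ with $P_1\ne0$, integrate over $\theta_1$ to get $O(\min\{1,\varepsilon/|P_1|\})$, and induct on the number of variables. Thus $2\lambda\ge r+1$.

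**Inequality (2).** Put $\eta=\varepsilon^{\kappa_L/2}$. Fix $g$ and the $u_{x_j}$. On $U_R(\varepsilon)$, every other embedding in orbit $j$ lies in

$$Y_j=\{u:\|u\|\le2R,\ |g(u)-g(u_{x_j})|\le2\varepsilon\}.$$

Activation patterns split $Y_j$ into boundedly many convex pieces. A bounded convex set containing no ball of radius $\eta$ has volume $O(\eta)$. The parameters for which some $Y_j$ has no piece containing such a ball therefore contribute volume $O(\eta^{N_{\min}-1})$.

Otherwise, choose one such ball for each $j$. At its center, $\|\nabla g\|\le2\varepsilon/\eta\le\sqrt\varepsilon$ for small $\varepsilon$. The heights are separated by a constant, so the centers form a $(\sqrt\varepsilon,\eta)$-staircase with $r$ steps. Lebesgue and Gaussian measure are comparable on bounded sets. If $r>M_L(\Delta)$, Theorem 4.2 bounds this contribution by $O(\varepsilon^{\Delta/2})$. Lemma A.1 now gives

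$$2\lambda\ge r+\tfrac12\min\{\kappa_L(N_{\min}-1),\ \Delta\}.$$

For large $r$ we may take $\Delta=\lfloor c\log^2r/\log\log r\rfloor$, with $c>0$ depending only on $C_L$. This proves Eq. (2). ∎

## C Proof of the staircase theorem

We first need a count of approximate sign patterns that does not depend on the number of neurons. Let $(y_j)_{j\in\mathcal N}$ be finitely many affine functions on a Euclidean affine space $E$. Call $A\subseteq\mathcal N$ *$\delta$-consistent at $x$* if $y_j(x)\ge-\delta$ for $j\in A$ and $y_j(x)\le\delta$ for $j\notin A$.

**Lemma C.1 (Rounding patterns).** Suppose that $\dim E\le s$ and that the indicator vectors of a family $\mathcal A$ of subsets of $\mathcal N$ span dimension at most $D$. There is a list of at most

$$Q=(D+1)^{s+1}\big(D(s+1)+1\big)^s$$

sets with the following property. Whenever a member of $\mathcal A$ is $\delta$-consistent at $x$, some listed set is $2^s\delta$-consistent at $x$.

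*Proof.* Let $A\in\mathcal A$ be $\delta$-consistent at $x$. We construct an output set in rounds. We maintain an affine subspace $E'$, a point $x'\in E'$, undecided indices $\mathcal N'$, and a tolerance $\delta'$. Initially these are $E,x,\mathcal N,\delta$. The invariant is

$$|y_j(x')-y_j(x)|\le\delta'-\delta\qquad(j\in\mathcal N').$$

In each round, order $\mathcal N'$ by decreasing gradient norm on $E'$, breaking ties by index. Call $j$ a *pivot* if the function $B\mapsto\mathbf 1[j\in B]$ on $\mathcal A$ is outside the span of the corresponding functions for earlier indices. There are at most $D$ pivots.

Read the pivots in order. As long as $|y_j(x')|>\delta'$, the sign of $y_j(x')$ tells us whether $j\in A$. If this holds for every pivot, all remaining memberships in $A$ are determined. Record them and stop.

Otherwise, let $j$ be the first pivot with $|y_j(x')|\le\delta'$. The memberships of all earlier indices are determined. Record them and delete those indices from $\mathcal N'$. There are two cases.

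- If $y_j$ is constant on $E'$, so are all remaining functions. Decide them by their signs and stop.
- Otherwise, replace $E'$ by $E'\cap\{y_j=0\}$, project $x'$ orthogonally onto it, and double $\delta'$. By the ordering, each remaining function changes by at most the old $\delta'$, so the invariant persists.

There are at most $s$ projections, so the output is $2^s\delta$-consistent at $x$.

The output is determined by the stopping position in each round and by the signs read. There are at most $(D+1)^{s+1}$ sequences of positions. Given one sequence, all subspaces and pivots are fixed, and each $x'$ is a fixed affine function of $x$. The signs read are thus strict signs of at most $D(s+1)$ fixed affine functions on $E$. Since $n$ hyperplanes cut $E$ into at most $(n+1)^s$ regions, the bound follows. ∎

*Proof of Theorem 4.2.* We induct on $L$, for all widths and all $R$ simultaneously. Every event below includes the bound on the parameters, and $\varepsilon$ is sufficiently small.

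For $L=1$, we have $g(u_i)=\nabla g(u_i)\cdot u_i=O(\varepsilon)$. With $\kappa_1=1/2$, there is at most one step.

Let $L\ge2$ and $\kappa=\kappa_{L-1}$. Set

$$\kappa_L=\kappa^2/25,\qquad \eta=\varepsilon^{\kappa_L},\qquad \delta=\varepsilon^{\kappa/6},\qquad \tau=\varepsilon^{1/4},$$

so that $\tau\ll\delta\ll\eta$. Also set

$$s=\big\lceil\sqrt{\Delta/\log\Delta}\,\big\rceil,\qquad \ell=\lceil2\Delta/s\rceil,\qquad D=2\Delta,\qquad M=\big\lfloor M_{L-1}(\lceil12\Delta/\kappa\rceil)\big\rfloor.$$

Write $h=h_{L-1}$ and $y_j(h)=W_j\cdot h+b_j$, so that $g=\sum_jw_j\,y_j(h)_+$. For a step $u_i$, put $h^i=h(u_i)$, let $J_i$ be the Jacobian of $h$ at $u_i$, and let $A_i$ be the active set in layer $L$. Let $\mathcal N=\{j:|w_j|\ge\tau\}$, and let $a_i$ be the indicator vector of $A_i\cap\mathcal N$.

Call a set $I$ of steps *$d$-thin* if some subspace $F$ of dimension at most $d$ satisfies $\|P_{F^\perp}J_i\|\le\tau$ for all $i\in I$. We call $F$ a *witness*. If $I$ is not $d$-thin, the concatenated matrix $[J_i]_{i\in I}$ has at least $d+1$ singular values greater than $\tau$.

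We exclude three kinds of event, each of probability $O(\varepsilon^\Delta)$, and then count the steps.

**Step 1: Exclude many independent flatness conditions.** A *$d$-ladder of length $n$* consists of sets of steps $I_1,\dots,I_n$, none of them $d$-thin, and vectors $\xi_1,\dots,\xi_n$ supported on $\mathcal N$, such that

$$a_i\cdot\xi_\alpha=1\quad(i\in I_\alpha),\qquad a_i\cdot\xi_\alpha=0\quad(i\in I_\beta,\ \beta>\alpha).$$

We claim that such a ladder exists with probability $O(\varepsilon^{n(d+1)/2})$.

Condition on $w$ and the lower layers. Then $J_i$ and $a_i$ are determined by the activation pattern of the step. By a finite union bound, we may fix the patterns occurring in each $I_\alpha$. Fix one admissible choice of the $\xi_\alpha$ for these patterns and this $\mathcal N$. There are finitely many cases, so their norms are bounded by a constant.

Let $V$ be the matrix with rows $w_jW_j$. Its entries are independent Gaussians, with variance at least $\tau^2$ in the rows indexed by $\mathcal N$. For a small constant $c>0$, we can therefore write in distribution

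$$V=V'+c\tau\sum_\alpha\xi_\alpha\Gamma_\alpha^\top,$$

where $V'$ and the standard Gaussian vectors $\Gamma_\alpha$ are independent.

For $i\in I_\beta$, the gradient $\mathbf 1_{A_i}^\top VJ_i$ equals $c\tau\Gamma_\beta^\top J_i$ plus terms involving only $V'$ and the $\Gamma_\alpha$ with $\alpha>\beta$. Reveal $V',\Gamma_n,\dots,\Gamma_1$ in that order. Flatness on $I_\beta$ confines a fixed $(d+1)$-dimensional projection of $\Gamma_\beta$ to a ball of radius $O(\varepsilon/\tau^2)=O(\sqrt\varepsilon)$. Multiplying the conditional probabilities proves the claim.

We may thus exclude $s$-ladders of length $\ell$ and $0$-ladders of length $D$.

**Step 2: Exclude many separated translates.** Suppose that an $s$-thin set, with witness $F$, contains $M+1$ steps whose states $h^i$ are pairwise at distance at least $\delta$ modulo $F$. Let $\mathcal B$ be the event that such a subspace and such points exist, retaining only the requirements on the lower layers.

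Draw an independent standard Gaussian vector $v$. Given any lower layers in $\mathcal B$, the following hold together with probability $\gtrsim\tau^s$:

$$\|P_Fv\|\le\tau,\qquad \|v\|\lesssim1,\qquad |v\cdot(h^i-h^{i'})|\gtrsim\delta\quad(i\ne i').$$

Indeed, the first condition has probability $\gtrsim\tau^s$. The independent component $P_{F^\perp}v$ is bounded and gives the separations with constant probability. The contribution of $P_Fv$ to each difference is $O(\tau)=o(\delta)$.

The function $v\cdot h$ is a Gaussian tail of depth $L-1$, and its gradients at these points are $O(\tau)$. It therefore has an $(\varepsilon^{1/5},\varepsilon^{\kappa/5})$-staircase with $M+1$ steps. By induction, with a larger $R$, this has probability $O(\varepsilon^{2\Delta})$. Since $s\le\Delta$,

$$\Pr(\mathcal B)\lesssim\tau^{-s}\varepsilon^{2\Delta}\le\varepsilon^\Delta.$$

**Step 3: Exclude many steps with one rounded pattern.** Say that $A\subseteq\mathcal N$ *serves* step $i$ if

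$$|y_j(h^i)|\le(2^s+1)R\delta\qquad\text{for all }j\in A\,\triangle\,(A_i\cap\mathcal N).$$

On $B(u_i,\eta)$, the function $y_j\circ h$ is affine and does not change sign. For the indices just displayed, its gradient is therefore $O(\delta/\eta)$. Neurons outside $\mathcal N$ contribute $O(\tau)$ to both the value and the gradient of $g$. Hence $g_A=\sum_{j\in A}w_jy_j(h)$ satisfies

$$|g_A(u_i)-g(u_i)|\lesssim\delta,\qquad \|\nabla g_A(u_i)\|\lesssim\delta/\eta.$$

Suppose that $A$ serves $M+1\ge2$ steps. Their $g_A$-values are separated by $\gtrsim\eta$, so $A$ is nonempty. Let $w_A$ be $w$ with the entries outside $A$ set to zero. Then

$$g_A=\|w_A\|\,v\cdot h+\text{constant},\qquad v=W^\top w_A/\|w_A\|.$$

Since $v$ and the $h^i$ are bounded, separation forces $\|w_A\|\gtrsim\eta$. At these steps, $v\cdot h$ thus has gradients $O(\delta/\eta^2)$ and values separated by $\gtrsim\eta$. Our exponents satisfy $\delta/\eta^2=o(\varepsilon^{\kappa/12})$ and $\varepsilon^{\kappa^2/12}=o(\eta)$. So $v\cdot h$ has an $(\varepsilon^{\kappa/12},\varepsilon^{\kappa^2/12})$-staircase with $M+1$ steps.

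For each fixed nonempty set of neurons $A$, the vector $v$ is standard Gaussian and independent of the lower layers. Induction and a union bound over $A$ give probability $O(\varepsilon^\Delta)$. We may assume that each set serves at most $M$ steps.

**Step 4: Count the steps.** First consider those with $\|J_i\|\le\tau$. They have witness $F=0$. Their states are $\gtrsim\eta$ apart, because their heights are. By Step 2 there are at most $M$ of them.

The vectors $a_i$ of the remaining steps span dimension less than $D$. Otherwise $D$ independent ones, together with dual vectors, would give a $0$-ladder of singletons.

Organize these remaining steps into a binary tree. A set is a leaf if it is $s$-thin or if $a_i$ is constant on it. Otherwise split it by a nonconstant coordinate of $a_i$. Each split lowers the affine dimension of the patterns, so the depth is at most $D$. Call a split *heavy* if neither child is $s$-thin.

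No path contains $\ell+1$ heavy splits. Suppose one did, at coordinates $j_1,\dots,j_{\ell+1}$, and let $I_\alpha$ be the child not followed at the $\alpha$th of them. Where the path takes value 0, put $\xi_\alpha=e_{j_\alpha}$. If it ever takes value 1, discard the first such index $\alpha_0$. At each later index where it takes value 1, put $\xi_\alpha=e_{j_{\alpha_0}}-e_{j_\alpha}$. This gives an $s$-ladder of length at least $\ell$, contrary to Step 1.

Every split that is not heavy has a leaf as a child. Induction on the depth now shows that the tree has at most $(D+1)2^\ell$ leaves.

A leaf with constant pattern is served by one set. For a thin leaf with witness $F$, Step 2 places all its states within $\delta$ of at most $M$ translates of $F$. Project each state to such a translate. The set $A_i\cap\mathcal N$ is $R\delta$-consistent at the projected point. Lemma C.1 then supplies $Q$ sets that serve all steps assigned to that translate.

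The total number of steps is therefore at most

$$M+(D+1)\,2^\ell\,Q\,M^2.$$

Both $\ell$ and $\log Q$ are $O(\sqrt{\Delta\log\Delta})$, with absolute constants. The same holds for $\log M$, with a constant depending only on $L$. Choosing $C_L$ large enough completes the induction. ∎

## D Proof of posterior selection

Up to a null set, parameter space is a finite union of open sets on which $z$ is polynomial.

**Part 1.** On each such set, either the polynomial takes all its values in $\mathcal L^G$, or the preimage of $\mathcal L^G$ is null. In the first case, points outside $\Omega_G$ are critical for the map into $\mathcal L^G$. Their values form a null set by Sard's theorem, and the preimage of a null set in $\Omega_G$ is null. Hence there is a Borel set $Z\subseteq\mathcal L^G$ of full Lebesgue measure such that $\Omega_G=z^{-1}(Z)$ up to a prior-null set.

Draw $\theta$ from the prior and then draw data from $z(\theta)$. Empirical frequencies determine $z(\theta)$ almost surely, so they determine $\mathbf 1_{\Omega_G}(\theta)$. By martingale convergence, the posterior probability of $\Omega_G$ converges almost surely to this indicator.

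The claim therefore holds for almost every target under the pushforward of the prior restricted to $\Omega_G$. By Proposition A.3(a), the map $z:\Omega_G\to\mathcal L^G$ is a surjective submersion. Every null set of that pushforward is thus Lebesgue-null, which proves part 1.

**Part 2.** For each polynomial piece $\zeta$, write the real algebraic set $\zeta^{-1}(\mathcal L^G)$ as a finite union of smooth manifolds. By Sard's theorem, almost every $z^*$ is a regular value of the restriction of $\zeta$ to each of them. For such a target, $\zeta(\theta)=z^*$ implies $\operatorname{im}D\zeta(\theta)\supseteq\mathcal L^G$.

The log likelihood ratio of $z$ against $z^*$ is

$$\sqrt n\,\xi_n\cdot(z-z^*)-n\widehat K_n(z).$$

Here $\xi_n=O_p(1)$ consists of normalized centered counts, and $\widehat K_n$ is the KL loss with empirical input frequencies. With probability tending to one, the likelihood ratio on the parameter ball therefore lies between

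$$e^{-Cn\|z-z^*\|^2-C\|\xi_n\|^2}\quad\text{and}\quad e^{-cn\|z-z^*\|^2+C\|\xi_n\|^2}.$$

Put $a=r+t(t-1)$. By Lemma A.2 and Proposition A.3(b), its prior integral is $\gtrsim e^{-C\|\xi_n\|^2}n^{-a/2}$.

Now remove an open neighborhood of the set in the theorem. What remains of each closed piece is compact, and its exact implementations have rank at least $a+1$. Near each of them, $a+1$ components of $\zeta$ can be used as coordinates. Finitely many such neighborhoods suffice, and the rest of the piece has logits bounded away from $z^*$. The integral over what remains is thus $\lesssim e^{C\|\xi_n\|^2}n^{-(a+1)/2}$. Its posterior mass is $O_p(n^{-1/2})$. ∎

## E Proof for smooth activations

The lower bound is Lemma A.1. For the upper bound, let $\sigma$ be the activation.

Evaluations of a function and of its first derivative at finitely many distinct points are linearly independent on the span of the functions $x\mapsto\sigma(wx+b)$. To see this, differentiate a proposed relation $j$ times in $w$ at $w=0$, choosing $b$ with $\sigma^{(j)}(b)\ne0$. The relation then annihilates every monomial $x^j$, so it is trivial by Hermite interpolation. In particular, some linear combination $\varphi$ of four neurons satisfies

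$$\varphi(0)=0,\qquad \varphi(1)=1,\qquad \varphi'(0)=\varphi'(1)=0.$$

Use the partition from the proof of Theorem 3.1, and give its blocks distinct codes $\omega\in\{0,1\}^t$. Define a base parameter as follows.

Each of the first $\ell$ layers uses $4t$ neurons to apply $\varphi$ coordinatewise. Thus a fixed linear readout $x^{(i)}$ of layer $i$ equals $\varphi(x^{(i-1)})$, and the preactivations of layer $i+1$ depend only on $x^{(i)}$. The embedding supplies $x^{(0)}=\omega$. Layer $\ell+1$ maps distinct codes to distinct states, which is possible because $\sigma$ is nonconstant.

Choose the last hidden layer so that these states have linearly independent feature vectors. Such a choice exists by projecting the states injectively to a line and using the independence above. Choose the output layer to fit $z^*$.

Now perturb each parameter of layer $i\le\ell$ by at most $\delta_i=\varepsilon^{2^{i-\ell}}$. Let $e_i$ be the largest error $\|x^{(i)}-\omega\|$ over all queries. Since $\varphi'$ vanishes at 0 and 1,

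$$e_0=0,\qquad e_i\lesssim e_{i-1}^2+\delta_i.$$

Hence $e_i\lesssim\delta_i$, and in particular $e_\ell\lesssim\varepsilon$. Perturb the parameters of layer $\ell+1$ by at most $\varepsilon$. Its states remain within $O(\varepsilon)$ of their base values. These perturbations fill a box whose volume exponent is

$$2^{1-\ell}H(|\mathcal S|+1)+H(H+1)\Big(1+\sum_{i=2}^{\ell}2^{i-\ell}\Big)\ \le\ 2^{1-\ell}H(|\mathcal S|+1)+3H(H+1).$$

With those states held at their base values, the parameters of the last hidden layer and the output layer map submersively into $\mathcal L^G$. A bounded set of them, of volume $\gtrsim\varepsilon^r$, therefore fits $z^*$ within $\varepsilon$. On the product of this set with the box, the total error is $O(\varepsilon)$. Multiplying the two volumes proves Theorem 6.1. ∎
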